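\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EW}{\mathrm{EW}}

\title{\textbf{Asymptotic Linearity for Logistic Equivalent Weights:\\
A Short Proof from the Frequency Table}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
Logistic equivalent weights are computed from the same sample that they
are used to average, and standard errors must allow for this dependence.
Lee (2026a) showed that the normalized weighted mean is asymptotically
linear and normal, with a consistent plug-in variance estimator. That
proof uses two lemmas giving uniform bounds on the weights and their
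derivatives, three separate linearizations, and a Donsker-class argument
for the remainder. We prove the same theorem with one Taylor expansion.
The estimator is a smooth function of the fitted coefficients, the cell
proportions, and the cell-by-outcome frequency table. The three terms of
the influence function come from the three blocks of its gradient, and
the variance estimator is a continuous function of the same arguments.
No preliminary lemma or empirical-process theory is needed. A
supplementary argument gives a rate for the remainder and removes the
assumption of a correct logistic model.
\end{abstract}

\section{Introduction}

Equivalent weights let a regression adjustment be examined and used in
the way that ordinary survey weights are. Under a logistic model they
depend on the fitted coefficients as well as on the composition of the
sample. A mean computed with these weights is therefore not an average
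of independent terms, and inference for it requires a linearization.

The weighting form of linear regression and poststratification is
discussed by \citet{Gelman2007}. \citet{Giordano2026} define locally
equivalent weights for nonlinear Bayesian models and connect the
resulting variance estimator to the infinitesimal jackknife.
\citet{Lee2026a} derives logistic weights from the score equation, and
\citet{Lee2026b} carries the construction over to hierarchical Gaussian
processes.

The closest work is \citet{Lee2026a}. Its main result, Theorem~2, gives
the influence function of the normalized equivalent-weight estimator,
and its proof is the only one of that result known to us. The proof
first bounds the weights and their derivatives uniformly over a
parameter neighborhood. It then linearizes separately the effects of the
outcomes, the fitted coefficients, and the cell proportions. This leaves
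a remainder, which is controlled by showing that a class of weight
functions is Donsker and invoking stochastic equicontinuity.

Our aim is to prove the theorem without creating that remainder. With
$S$ cells and a binary outcome, the empirical distribution is a point of
$\mathbb R^{2S}$. It can be made an argument of the estimator, on the
same footing as the two estimated parameters, and all three can be
expanded at once.

The device is classical. It is the delta method for multinomial
frequencies \citep[Chapter~14]{Bishop1975}. Differentiation with respect
to probability masses underlies the infinitesimal jackknife
\citep{Jaeckel1972} and a common way of deriving influence functions
\citep{Kennedy2022}, and its survey counterpart is Taylor linearization
\citep{Woodruff1971,Deville1999,DemnatiRao2004}. The theorem and the
form of its influence function are due to Lee. Our contribution is to
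show that this device, applied to one explicit ratio, yields the whole
result.

Section~\ref{sec:weights} recalls the weights.
Section~\ref{sec:asymptotics} introduces the ratio and states the
theorem, and Section~\ref{sec:discussion} compares the two proofs.
Appendix~\ref{app:conditions} is a supplement on the hypotheses. The
proofs are in Appendix~\ref{app:proofs}.

\section{Logistic Regression Equivalent Weights}
\label{sec:weights}

Let $x_1,\ldots,x_S\in\mathbb R^k$ be the distinct covariate vectors of
the poststratification cells, and let $q_1,\ldots,q_S$ be their fixed
shares of the target population. We observe $Z_i=(X_i,Y_i)$,
$i=1,\ldots,n$, in the finite set
\[
\mathcal Z=\{x_1,\ldots,x_S\}\times\{0,1\}.
\]
Write $P_n$ for the sample average and
$e(x)=(I(x=x_1),\ldots,I(x=x_S))^\top$, so that $\hat\pi=P_n[e(X)]$ is
the vector of sample cell proportions. Let $\hat\beta$ be the logistic
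maximum likelihood estimator.

Put $\sigma(u)=1/(1+\exp(-u))$ and
$v_s(\beta)=\sigma(x_s^\top\beta)\{1-\sigma(x_s^\top\beta)\}$. For
$\beta\in\mathbb R^k$ and $\tilde\pi\in\mathbb R^S$, set
\[
Q(\beta,\tilde\pi)=\sum_{s=1}^S\tilde\pi_s v_s(\beta)x_sx_s^\top,
\qquad
C(\beta)=\sum_{s=1}^S q_s v_s(\beta)x_s.
\]
Wherever $Q$ is invertible, the raw weight function is
\[
w(x;\beta,\tilde\pi)=x^\top Q(\beta,\tilde\pi)^{-1}C(\beta).
\]
Unit $i$ receives the weight $\hat w_i=w(X_i;\hat\beta,\hat\pi)$, which
may be negative, and the estimator of interest is
\[
\hat\theta_{\EW}=\frac{\sum_{i=1}^n\hat w_iY_i}{\sum_{i=1}^n\hat w_i}.
\]

\section{Asymptotic Properties}
\label{sec:asymptotics}

\subsection{Superpopulation framework}

We work in the setting of \citet[Section~3]{Lee2026a}. The $Z_i$ are
independent copies of $Z=(X,Y)$, and $\pi_s=P(X=x_s)>0$ for each $s$.
Given the population coefficient vector $\beta_0$, write
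\[
p_0(x)=\sigma(x^\top\beta_0),
\qquad
w_0(x)=w(x;\beta_0,\pi),
\qquad
a_0=E[w_0(X)].
\]
The target is $\theta_{\EW}=T(\beta_0,\pi)$, where
\begin{equation}
T(\beta,\tilde\pi)
=\frac{E[w(X;\beta,\tilde\pi)Y]}{E[w(X;\beta,\tilde\pi)]}
\label{eq:T}
\end{equation}
and the expectations are always under the true law of $Z$. This
definition presupposes $a_0\ne0$, which we assume throughout and which
Lee also uses (in the proof of Lemma~2 there). Denote by $B_\beta$ and
$B_\pi$ the gradients of $T$ in $\beta$ and in $\tilde\pi$ at
$(\beta_0,\pi)$. Their existence is part of our proof.

\subsection{Regularity conditions}

The following are the three numbered conditions of Lee's Theorem~2.

\begin{enumerate}
\item[(i)] $P(Y=1\mid X)=p_0(X)$.

\item[(ii)] The parameter space contains a neighborhood of $\beta_0$,
and
\[
\mathcal I=E[XX^\top p_0(X)\{1-p_0(X)\}]=Q(\beta_0,\pi)
\]
is positive definite.

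\item[(iii)]
$\hat\beta-\beta_0
=P_n[\mathcal I^{-1}X\{Y-p_0(X)\}]+o_p(n^{-1/2})$.
\end{enumerate}

Lee also assumes dummy coding and a uniform lower bound on the
eigenvalues of $Q$ near $(\beta_0,\pi)$; we will not need to assume
either. Statistics may be given arbitrary values on samples for which
their formulas are undefined, since the probability of such samples will
be seen to tend to zero.

\subsection{Frequency-table representation}

Let $f$ and $\hat f$ be the population and sample frequency tables,
\[
f_z=P(Z=z),
\qquad
\hat f_z=P_n[I(Z=z)],
\qquad z=(x,y)\in\mathcal Z.
\]
For $t=(\beta,\tilde\pi,g)\in
\mathbb R^k\times\mathbb R^S\times\mathbb R^{\mathcal Z}$, define
\begin{equation}
\boxed{
A(t)=\sum_{z\in\mathcal Z}g_z\,w(x;\beta,\tilde\pi),
\qquad
F(t)=\frac1{A(t)}\sum_{z\in\mathcal Z}g_z\,w(x;\beta,\tilde\pi)\,y.
}
\label{eq:F}
\end{equation}
The coordinates of $t$ vary freely: $g$ need not sum to one, and
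$\tilde\pi$ need not be its margin. With $t_0=(\beta_0,\pi,f)$ and
$\hat t=(\hat\beta,\hat\pi,\hat f)$, the definitions give
\begin{equation}
F(\hat t)=\hat\theta_{\EW},
\qquad
F(t_0)=\theta_{\EW},
\qquad
F(\beta,\tilde\pi,f)=T(\beta,\tilde\pi).
\label{eq:identities}
\end{equation}

\subsection{Asymptotic linearity and plug-in variance}

Lee's variance estimator is $\widehat V=n^{-1}\sum_i\hat\psi_i^2$, where
\[
\hat\psi_i
=\frac{\hat w_i}{\hat a}(Y_i-\hat\theta_{\EW})
+\hat B_\beta^\top\hat{\mathcal I}^{-1}X_i
 \{Y_i-\sigma(X_i^\top\hat\beta)\}
+\hat B_\pi^\top\{e(X_i)-\hat\pi\}.
\]
Here $\hat a=n^{-1}\sum_i\hat w_i$,
$\hat{\mathcal I}=Q(\hat\beta,\hat\pi)$, and
$\hat B_\beta,\hat B_\pi$ are the gradients of $T$ at
$(\hat\beta,\hat\pi)$. Read literally, these gradients involve the
unknown law of $Z$; to compute them one replaces $E$ by $P_n$ in
\eqref{eq:T}. We call these the \emph{literal} and \emph{empirical}
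versions of $\widehat V$, and treat both.

\begin{theorem}[{\citealp[Theorem~2 and Section~3.7]{Lee2026a}}]
\label{thm:main}
Under conditions \textup{(i)--(iii)},
\begin{equation}
\sqrt n(\hat\theta_{\EW}-\theta_{\EW})
=\frac1{\sqrt n}\sum_{i=1}^n\psi(Z_i)+o_p(1),
\label{eq:AL}
\end{equation}
where
\begin{equation}
\boxed{
\psi(Z)
=\frac{w_0(X)}{a_0}(Y-\theta_{\EW})
+B_\beta^\top\mathcal I^{-1}X\{Y-p_0(X)\}
+B_\pi^\top\{e(X)-\pi\}.
}
\label{eq:psi}
\end{equation}
Moreover, with $V=E[\psi(Z)^2]$ and either version of $\widehat V$,
\[
\sqrt n(\hat\theta_{\EW}-\theta_{\EW})\Rightarrow N(0,V),
\qquad
\widehat V\xrightarrow{p}V.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main-proof}. It does not rely on the
two remarks below.

\begin{remark}[The empirical-process remainder]
Write $\hat\eta=(\hat\beta,\hat\pi)$ and $\eta_0=(\beta_0,\pi)$. The
remainder that Lee shows to be $o_p(n^{-1/2})$ by stochastic
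equicontinuity is, in our notation,
\[
R_n=F(\hat\eta,\hat f)-F(\hat\eta,f)-F(\eta_0,\hat f)+F(\eta_0,f).
\]
This is a mixed second difference of a smooth function. On expanding
about $t_0$, the constant and linear terms cancel, so that
$R_n=O_p(\|\hat t-t_0\|^2)=O_p(n^{-1})$.
\end{remark}

\begin{remark}[Effective sample size]
The same coordinates give Lee's Theorem~1. For $j=1,2$, the moment
$n^{-1}\sum_i\hat w_i^{\,j}$ is the value at $\hat t$ of
$\sum_z g_z w(x;\beta,\tilde\pi)^j$. If $Q(\beta_0,\pi)$ is invertible
and $\hat\beta$ is consistent, continuity shows that this moment tends
in probability to $E[w_0(X)^j]$. Hence the effective sample size ratio
$(\sum_i\hat w_i)^2/(n\sum_i\hat w_i^2)$ tends in probability to
$a_0^2/E[w_0(X)^2]$ whenever that quotient is defined.
\end{remark}

\section{Discussion}
\label{sec:discussion}

\subsection{Key Findings}

Once the frequency table is an argument of the estimator,
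Theorem~\ref{thm:main} is a statement about a smooth function near one
point of a Euclidean space. Table~\ref{tab:comparison} lists what
becomes of each part of the earlier argument. The probabilistic tools
that remain are Chebyshev's inequality, the scalar central limit
theorem, Slutsky's lemma, and the continuous mapping theorem. The
derivatives of the weights are never computed or bounded.

\begin{table}[htbp]
\centering
\small
\caption{Ingredients of the two proofs}
\label{tab:comparison}
\begin{tabular}{lll}
\toprule
Task & \citet{Lee2026a} & This paper\\
\midrule
Regularity & Uniform envelope and derivative lemmas
 & Two denominators are nonzero\\
Linear terms & Ratio linearization, two Taylor expansions
 & One Taylor expansion\\
Cross remainder & Donsker class, stochastic equicontinuity
 & Does not arise\\
Variance & $L_2$ convergence of influence contributions
 & Continuity at $t_0$\\
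\bottomrule
\end{tabular}
\end{table}

\subsection{Limitations}

Like the original, our proof concerns independent sampling from a fixed
number of cells. The theorem also centers the estimator at
$\theta_{\EW}$, which can differ from the poststratified mean
$\sum_s q_sp_0(x_s)$ even under a correct model
(Appendix~\ref{app:normalization}).

\subsection{Future Research}

The identities \eqref{eq:identities} do not involve independence of the
observations. They may therefore be a useful starting point for
stratified or clustered designs in which $\hat f$ obeys a central limit
theorem. Sparse tables, with $S$ growing with $n$, would require
quantitative bounds on the derivatives of $F$.

\appendix

\section{Supplementary Analysis of the Conditions}
\label{app:conditions}

Nothing in this appendix is used to prove Theorem~\ref{thm:main}.

\subsection{Model Specification and the Coefficient Expansion}

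The fitted coefficient vector is itself a smooth function of the
frequency table. This is the implicit-function approach to multinomial
likelihoods \citep{Birch1964,Cox1984}. It recovers the familiar
expansion of a maximum likelihood estimator under misspecification
\citep{White1982}, and it gives the following strengthening.

\begin{corollary}
\label{cor:misspecified}
Theorem~\ref{thm:main} remains true if conditions \textup{(i)} and
\textup{(iii)} are replaced by the population score equation
\begin{equation}
E[X\{Y-\sigma(X^\top\beta_0)\}]=0.
\label{eq:score}
\end{equation}
Furthermore, the $o_p(1)$ term in \eqref{eq:AL} is $O_p(n^{-1/2})$.
\end{corollary}

\subsection{The Normalizing Constant}
\label{app:normalization}

The requirement $a_0\ne0$ does not follow from the other conditions.
Take an intercept and two binary factors,
\[
x_1=(1,0,0)^\top,\quad x_2=(1,1,0)^\top,\quad
x_3=(1,0,1)^\top,\quad x_4=(1,1,1)^\top,
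\]
and a correct logistic model with
\[
\beta_0=(0,\log9,-\log9)^\top,
\qquad
\pi=\tfrac1{34}(11,1,11,11),
\qquad
q=\tfrac1{32}(1,29,1,1).
\]
The success probabilities are
$(\frac12,\frac9{10},\frac1{10},\frac12)$, and the $v_s(\beta_0)$ are
$(\frac14,\frac9{100},\frac9{100},\frac14)$. For
$\gamma=\frac{17}{88}(5,17,-17)^\top$, the numbers
$\pi_sx_s^\top\gamma$ are $\frac1{32}(10,4,-24,10)$, so
\[
Q(\beta_0,\pi)\gamma-C(\beta_0)
=\sum_s v_s(\beta_0)(\pi_sx_s^\top\gamma-q_s)x_s
=\tfrac9{128}(x_1-x_2-x_3+x_4)=0.
\]
Thus $w_0(x)=x^\top\gamma$, $a_0=0$, and $E[w_0(X)Y]=7/20$. The target
is undefined, so every version of the theorem must exclude this case.

Replacing $q$ by $(1-\varepsilon)q+\varepsilon\pi$ changes $w_0$ to
$(1-\varepsilon)w_0+\varepsilon$. Then $a_0=\varepsilon$, and
$\theta_{\EW}>1$ for small $\varepsilon>0$. In particular,
$\theta_{\EW}$ need not be the poststratified mean.

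\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main-proof}

\begin{proof}
By Cramer's rule, $F$ is built from the coordinates of $t$ and the
smooth functions $v_s(\beta)$ by sums, products, and division by
$\det Q(\beta,\tilde\pi)$ and $A(t)$. At $t_0$ these two denominators
equal $\det\mathcal I\ne0$ and $a_0\ne0$. Hence there is an open ball
$U$ centered at $t_0$ on which neither vanishes and $F$ is infinitely
differentiable. By \eqref{eq:identities} and the quotient rule,
\begin{equation}
\nabla_\beta F(t_0)=B_\beta,
\qquad
\nabla_{\tilde\pi}F(t_0)=B_\pi,
\qquad
\frac{\partial F}{\partial g_z}(t)
=\frac{w(x;\beta,\tilde\pi)}{A(t)}\{y-F(t)\}.
\label{eq:gradient}
\end{equation}
At $t_0$ the last derivative is $d(z)=w_0(x)(y-\theta_{\EW})/a_0$, and
$E[d(Z)]=0$ by the definition of $\theta_{\EW}$.

Condition (i) gives $E[X\{Y-p_0(X)\}]=0$. Thus each of $\hat f-f$,
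$\hat\pi-\pi$, and the leading term in (iii) is an average of i.i.d.\
bounded vectors with mean zero. By Chebyshev's inequality,
$\hat t-t_0=O_p(n^{-1/2})$. In particular, $\hat t\in U$ with
probability tending to one, and Taylor's theorem for $F$ at $t_0$ gives
\begin{equation}
\hat\theta_{\EW}-\theta_{\EW}
=\sum_{z\in\mathcal Z}d(z)(\hat f_z-f_z)
+B_\beta^\top(\hat\beta-\beta_0)
+B_\pi^\top(\hat\pi-\pi)
+O_p(n^{-1}).
\label{eq:taylor}
\end{equation}
The sum over $z$ is $P_n[d(Z)]-E[d(Z)]=P_n[d(Z)]$. Substituting (iii)
and $\hat\pi=P_n[e(X)]$ turns the right side into
$P_n[\psi(Z)]+o_p(n^{-1/2})$, which proves \eqref{eq:AL}. Since
$\psi(Z)$ is bounded with mean zero, the normal limit follows from the
central limit theorem and Slutsky's lemma.

For the variance, define on $U$ the continuous function
\[
G(t)=\sum_{z\in\mathcal Z}g_z
\left[
\frac{\partial F}{\partial g_z}(t)
+\nabla_\beta F(t)^\top Q(\beta,\tilde\pi)^{-1}
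 x\{y-\sigma(x^\top\beta)\}
+\nabla_{\tilde\pi}F(t)^\top\{e(x)-\tilde\pi\}
\right]^2.
\]
By \eqref{eq:gradient}, the bracket equals $\psi(z)$ at $t=t_0$, and it
equals the empirical version of $\hat\psi_i$ at $t=\hat t$, $z=Z_i$.
Therefore
\[
\widehat V=G(\hat t)\xrightarrow{p}G(t_0)=V.
\]
For the literal version, evaluate $\nabla_\beta F$ and
$\nabla_{\tilde\pi}F$ in the bracket at $(\beta,\tilde\pi,f)\in U$
instead of at $t$. This affects neither the continuity of $G$ nor its
value at $t_0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:misspecified}}

\begin{proof}
The smooth map $H(\beta,g)=\sum_z g_z\,x\{y-\sigma(x^\top\beta)\}$
vanishes at $(\beta_0,f)$ by \eqref{eq:score}, and its Jacobian in
$\beta$ there is $-\mathcal I$. The implicit function theorem provides a
smooth map $b$, defined near $f$, with
\[
H(b(g),g)=0,
\qquad
b(f)=\beta_0,
\qquad
\frac{\partial b}{\partial g_z}(f)=\mathcal I^{-1}x\{y-p_0(x)\}.
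\]
With probability tending to one, $b(\hat f)$ is defined and lies in the
parameter space, and every $\hat\pi_s$ is positive. The average
log-likelihood has gradient $H(\beta,\hat f)$ and Hessian
$-Q(\beta,\hat\pi)$. On the event just described, the Hessian is
negative definite for every $\beta\in\mathbb R^k$, because (ii) forces
the $x_s$ to span $\mathbb R^k$. The critical point $b(\hat f)$ is then
the unique maximizer $\hat\beta$. Expanding $b$ at $f$ and using
\eqref{eq:score}, we obtain
\[
\hat\beta-\beta_0=P_n[\mathcal I^{-1}X\{Y-p_0(X)\}]+O_p(n^{-1}),
\]
which implies (iii). The proof of Theorem~\ref{thm:main} used (i) only
to obtain \eqref{eq:score}, so it applies unchanged. Inserting the last
display in \eqref{eq:taylor} gives the stated rate.
\end{proof}

\end{document}
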